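# The sign of the conjugate parameter in multiobjective conjugate gradient methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether the conjugate term of a multiobjective conjugate gradient method can improve the worst-case rate of steepest descent when no objective is allowed to increase. The answer depends on the sign of the conjugate parameter $\beta_k$. Let $\kappa$ be the condition number. With $\beta_k\ge0$, as in the standard methods, no choice of parameters and stepsizes guarantees a convergence factor below $1-2/\kappa$, even for two quadratics in the plane. Steepest descent is therefore asymptotically optimal in this class. With $\beta_k\le0$, we construct a method without line search whose local factor at regular Pareto points is arbitrarily close to $(\sqrt\kappa-1)/(\sqrt\kappa+1)$, for any number of variables and objectives. We also show that an arbitrarily small excess of curvature in one objective destroys the linear convergence of the undamped Fletcher–Reeves method.

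## 1. Introduction

Design, planning and learning problems often involve several competing criteria, and their solutions are understood in the Pareto sense. Scalarization fixes a trade-off between the criteria in advance. Descent methods, such as the steepest descent method of Fliege and Svaiter [4], avoid this choice and improve all criteria at every iteration.

Consider the problem
$$\min_{x\in\mathbb R^n}\ F(x)=(f_1(x),\dots,f_m(x))^\top. \tag{1.1}$$
The conjugate gradient (CG) methods of Lucambio Pérez and Prudente [10] have the form
$$x^{k+1}=x^k+t_kd^k,\qquad d^0=v(x^0),\qquad d^k=v(x^k)+\beta_kd^{k-1}\quad(k\ge1), \tag{1.2}$$
where $t_k>0$ and $v(x)$ is the steepest descent direction. We call (1.2) *monotone* if no objective increases at any step. The Armijo and Wolfe line searches both produce monotone sequences.

The usual parameters are nonnegative. This is true of the Fletcher–Reeves (FR), conjugate descent and Dai–Yuan rules in the settings of [10]. The Polak–Ribière–Polyak (PRP), Hestenes–Stiefel (HS) and Liu–Storey rules are truncated at zero [9, 10], as in the scalar case [7]. The sign is convenient because $\psi(x,d)=\max_i\langle\nabla f_i(x),d\rangle$ is only sublinear in $d$.

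Chen, Zhao, Tang and Yang [1], following Sun and Zhang [14], replaced the line search by the formula
$$t_k=-\frac{\delta\,\psi(x^k,d^k)}{\langle d^k,B^kd^k\rangle},\qquad B^k\ge a_{\min}I,\quad 0<\delta<\frac{a_{\min}}L, \tag{1.3}$$
where $L$ is a Lipschitz constant of the gradients. With this stepsize, $d^k$ is still a descent direction at $x^{k+1}$, so *every* $\beta_{k+1}\ge0$ is admissible. Their experiments show little gain from this freedom. On the convex problems FDSa–FDSd, steepest descent needs a median of 11, 44, 49 and 52 iterations. PRP and HS need exactly the same numbers, and FR needs between 516 and 3390 [1, Tables 2 and 3]. This suggests the following question.

> Can any choice of $\beta_k$ and $t_k$ make a monotone method (1.2) essentially faster than steepest descent in the worst case?

Earlier work does not decide this. For strongly convex objectives, steepest descent needs $O(\kappa\log(1/\epsilon))$ iterations [5], while the general lower bound is of order $\sqrt\kappa\log(1/\epsilon)$ [12]. J. Chen, Tang and Yang [2] traced the slowness of the proximal gradient method to differences of curvature between the objectives, using two isotropic quadratics as an example. By scaling and Nesterov extrapolation, they obtained the global factor $1-1/\sqrt\kappa$, with $\kappa$ computed after scaling. Their method is not of the form (1.2). For (1.2) itself, global convergence of the undamped FR method was established only recently [11]. That paper identifies the gap between the largest and the averaged directional derivative as the main difficulty. Scalar worst-case bounds for particular CG rules are given in [3].

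We answer the question for $C^2$ strongly convex objectives.

1. **Nonnegative parameters cannot accelerate.** We attach a curvature ratio $K\le\kappa$ to each regular Pareto point. No monotone method with $\beta_k\ge0$ has a local factor below $1-2/K$ there (Theorem 3.1). The parameters may be chosen with full knowledge of $F$, and $K$ can be arbitrarily close to $\kappa$.
2. **Nonpositive parameters can.** A fixed cycle of stepsizes and negative parameters decreases every objective at every step near a regular Pareto point. Its factor per step tends to $(\sqrt\kappa-1)/(\sqrt\kappa+1)$ as the cycle length grows (Theorem 5.1). This is optimal for parameters fixed in advance. Locally, after the same scaling, it improves on the factor of [2].
3. **The undamped FR method is sublinear whenever $K>1$**, for every monotone stepsize rule (Theorem 3.2).

Negative momentum is known to help in games and saddle point problems [6, 13]. We know of no earlier result in which it is necessary for accelerating a descent method.

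Section 2 collects notation and local estimates, and Section 3 proves the lower bounds. The negative parameters are constructed in Section 4 and analyzed in Section 5. Section 6 contains examples, and Section 7 concludes.

## 2. Preliminaries

We write $\langle m\rangle=\{1,\dots,m\}$ and $\|u\|_H=\langle u,Hu\rangle^{1/2}$. The symbol $\preceq$ denotes the componentwise order. Inequalities between symmetric matrices refer to the semidefinite order. The following assumption is in force throughout.

**Assumption 2.1.** We have $m\le n$, each $f_i$ is of class $C^2$, and $\mu I\le\nabla^2f_i(x)\le LI$ for all $x$, where $0<\mu<L$. We put $\kappa=L/\mu$.

Recall from [4] that $-v(x)$ is the point of least norm in the convex hull of the gradients. Thus
$$v(x)=-\sum_i\lambda_i(x)\nabla f_i(x)$$
for some $\lambda(x)$ in the unit simplex. The map $v$ is continuous, and
$$\psi(x,v(x))=-\|v(x)\|^2,\qquad \psi(x,d)\ge-\langle v(x),d\rangle. \tag{2.1}$$
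The zeros of $v$ are the Pareto critical points. Under Assumption 2.1 they are exactly the Pareto optimal points.

**Definition 2.1.** A point $\bar x$ is a *regular Pareto point* if the gradients $\nabla f_i(\bar x)$ are affinely independent and $\sum_i\bar\lambda_i\nabla f_i(\bar x)=0$ for some $\bar\lambda_i>0$ with sum one.

For $m=2$, every Pareto optimal point other than the two individual minimizers is regular.

Given a regular $\bar x$, let $\Pi$ be the orthogonal projector onto $T=\ker JF(\bar x)$, which has dimension $n-m+1$. Set
$$H_i=\nabla^2f_i(\bar x),\qquad H=\sum_i\bar\lambda_iH_i,\qquad A_i=\Pi H_i|_T,\qquad A=\Pi H|_T.$$
The operators $A_i$ and $A$ on $T$ are symmetric, with spectra in $[\mu,L]$. The *curvature ratio* at $\bar x$ is
$$K=\max_{i\in\langle m\rangle}\ \min_{u\in T\setminus\{0\}}\frac{\langle u,A_iu\rangle}{\langle u,Au\rangle}. \tag{2.2}$$
We number the objectives so that the maximum is attained at $i=1$. If $m=1$, then $K=1$. If $n=m$, the $A_i$ are numbers, and $K>1$ unless they all coincide.

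**Lemma 2.1.** *The following statements hold.*

(i) *If $F(y)\preceq F(x)$, then $\|y-x\|\le2\|v(x)\|/\mu$.*

(ii) *Near a regular Pareto point $\bar x$, the maps $\lambda$ and $v$ are of class $C^1$, and*
$$\langle\nabla f_i(x),v(x)\rangle=-\|v(x)\|^2\qquad\text{for all } i\in\langle m\rangle. \tag{2.3}$$
*Moreover, $Jv(\bar x)=-\Pi H$, and $v(x)-\Pi v(x)=o(\|v(x)\|)$ as $x\to\bar x$.*

**Proof.** (i) Strong convexity gives
$$0\ge\sum_i\lambda_i(x)\big(f_i(y)-f_i(x)\big)\ge-\langle v(x),y-x\rangle+\frac\mu2\|y-x\|^2.$$

(ii) Near $\bar x$ the gradients remain affinely independent. Hence the point of least norm in their affine hull, and its barycentric coordinates, are $C^1$ functions of $x$. The coordinates are positive at $\bar x$, so near $\bar x$ this point is $-v(x)$. It is orthogonal to all differences of gradients, which gives (2.3).

Let $\Pi(x)$ be the projector onto the orthogonal complement of these differences. It is $C^1$ in $x$, it satisfies $\Pi(\bar x)=\Pi$, and
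$$v(x)=\Pi(x)v(x)=-\Pi(x)\sum_i\bar\lambda_i\nabla f_i(x).$$
Since the sum vanishes at $\bar x$, the last two claims follow. ∎

By (i), a monotone sequence stays in any prescribed neighborhood of $\bar x$ if it starts close enough to $\bar x$.

**Lemma 2.2.** *Let $\bar x$ be regular, $0<K'<K$ and $0<\varepsilon<1$. There is a ball $\mathcal V$ around $\bar x$ on which (2.3) holds and which has the following property. For every Pareto critical $x^*\in\mathcal V$, the function $\phi=\sum_i\lambda_i(x^*)f_i$ satisfies, for all $x,y\in\mathcal V$,*
$$(1-\varepsilon)H\le\nabla^2\phi(y)\le(1+\varepsilon)H, \tag{2.4}$$
$$|\langle\nabla\phi(x),s\rangle|\le(1+\varepsilon)\|x-x^*\|_H\|s\|_H\qquad\text{for all } s, \tag{2.5}$$
$$\langle s,\nabla^2f_1(y)s\rangle\ge K'\langle s,\nabla^2\phi(y)s\rangle\qquad\text{whenever } F(x+s)\preceq F(x). \tag{2.6}$$

**Proof.** Continuity gives (2.4). Since $\nabla\phi(x^*)=0$, integration along $[x^*,x]$ gives (2.5).

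Suppose that (2.6) fails in arbitrarily small balls. Along a sequence of counterexamples we have $x,y,x^*\to\bar x$, and we may assume that $s/\|s\|\to u$. Convexity yields $\langle\nabla f_i(x),s\rangle\le0$, so $\langle\nabla f_i(\bar x),u\rangle\le0$ for all $i$. The combination of these numbers with the positive weights $\bar\lambda_i$ is zero. Hence they all vanish, and $u\in T$. In the limit we also have $\langle u,A_1u\rangle\le K'\langle u,Au\rangle$, contrary to (2.2). ∎

## 3. Nonnegative parameters and their limitations

By (2.3), all objectives have the same slope along $v(x)$. After a step, the most curved objective has the worst slope along the old direction. A nonnegative parameter passes this disadvantage on to the new direction, as the next lemma shows. We write $s^k=x^{k+1}-x^k$.

**Lemma 3.1.** *Consider (1.2) with $\beta_k\ge0$. Let $h$ be a differentiable function that is convex on every segment $[x^k,x^{k+1}]$ and satisfies $\langle\nabla h(x^k),v(x^k)\rangle=0$ for all $k$. Then $\langle\nabla h(x^k),d^k\rangle\ge0$ for all $k$.*

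**Proof.** The quantity is zero for $k=0$, and
$$\langle\nabla h(x^{k+1}),d^{k+1}\rangle=\beta_{k+1}\langle\nabla h(x^{k+1}),d^k\rangle\ge\beta_{k+1}\langle\nabla h(x^k),d^k\rangle.$$
The claim follows by induction. ∎

**Theorem 3.1.** *Let $\bar x$ be a regular Pareto point with $K>2$, and let $0<q<1-2/K$. There is a neighborhood $\mathcal U$ of $\bar x$ such that every monotone sequence (1.2) with $x^0\in\mathcal U$ and $\beta_k\ge0$ satisfies*
$$\|v(x^N)\|\ge\tfrac12\kappa^{-3/2}\,q^N\,\|v(x^0)\|\qquad\text{for all } N.$$

**Proof.** Choose $K'\in(2,K)$ and $\varepsilon\in(0,1)$ such that
$$\frac{2(1+\varepsilon)}{K'(1-\varepsilon)}\le1-q.$$
Take $\mathcal V$ from Lemma 2.2. Choose $\mathcal U$ so that $\{x:F(x)\preceq F(x^0)\}\subset\mathcal V$ for all $x^0\in\mathcal U$.

Fix $N$, and let $x^*$ minimize $\sum_if_i$ on the compact set $\{x:F(x)\preceq F(x^N)\}$. Then $x^*$ is Pareto optimal and lies in $\mathcal V$. Let $\phi$ be as in Lemma 2.2, and put $e^k=x^k-x^*$.

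By (2.3) and (2.6), Lemma 3.1 applies to $h=f_1-\phi$. Hence $\langle\nabla f_1(x^k),s^k\rangle\ge\langle\nabla\phi(x^k),s^k\rangle$. Taylor's formula and (2.4)–(2.6) now give
$$0\ge f_1(x^{k+1})-f_1(x^k)\ge-(1+\varepsilon)\|e^k\|_H\|s^k\|_H+\frac{K'(1-\varepsilon)}2\|s^k\|_H^2.$$
Therefore $\|s^k\|_H\le(1-q)\|e^k\|_H$, and so $\|e^{k+1}\|_H\ge q\|e^k\|_H$. It follows that $\|e^N\|\ge\kappa^{-1/2}q^N\|e^0\|$.

Finally, Lemma 2.1(i) gives $\|v(x^N)\|\ge\frac\mu2\|e^N\|$, and the minimality of $\|v(x^0)\|$ gives $\|v(x^0)\|\le\|\nabla\phi(x^0)\|\le L\|e^0\|$. ∎

**Remark 3.1.** The theorem allows restarts and any monotone stepsizes. It also covers spectral directions $\theta_kv(x^k)+\beta_kd^{k-1}$ with $\theta_k>0$ and $\beta_k\ge0$, since rescaling the directions reduces them to (1.2).

For the parameter $\beta_k^{\rm FR}=\|v(x^k)\|^2/\|v(x^{k-1})\|^2$ the disadvantage accumulates. The next result holds for any starting point.

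**Theorem 3.2.** *Let an infinite monotone sequence (1.2), with $v(x^k)\ne0$ and $\beta_k=\xi\beta_k^{\rm FR}$, converge to a regular Pareto point $\bar x$ with $K>1$.*

(i) *If $1/K<\xi<1$, then*
$$\liminf_{k\to\infty}\|v(x^k)\|^{1/k}\ge1-\frac{1-\xi}{\xi(K-1)}.$$

(ii) *If $\xi=1$, then*
$$\liminf_{k\to\infty}\frac{\log\|v(x^k)\|}{\log k}\ge-\frac1{K-1}.$$
*In particular, the convergence is not linear.*

**Proof.** Fix $K'\in(1/\xi,K)$ and put $\omega=1-1/K'$. We apply Lemma 2.2 with $x^*=\bar x$. For every $\varepsilon$, its estimates hold along a tail of the sequence, and all relations below are meant for large $k$.

Let $e^k=x^k-\bar x$ and $D^k=d^k/\|v(x^k)\|^2$, so that $D^k=v(x^k)/\|v(x^k)\|^2+\xi D^{k-1}$. Define
$$\alpha_k=-\langle\nabla\phi(x^k),D^k\rangle,\qquad \alpha_k'=-\langle\nabla f_1(x^k),D^k\rangle,\qquad \gamma_k=\langle\nabla\phi(x^{k+1})-\nabla\phi(x^k),D^k\rangle.$$
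These numbers are nonnegative by convexity and monotonicity. From (2.3) and (2.6),
$$\alpha_{k+1}=1+\xi(\alpha_k-\gamma_k),\qquad \alpha'_{k+1}\le1+\xi(\alpha'_k-K'\gamma_k).$$
Hence $\alpha_{k+1}\le1+\xi\alpha_k$ and
$$\alpha_{k+1}-\alpha'_{k+1}/K'\ge\omega+\xi(\alpha_k-\alpha_k'/K').$$
Iterating these two inequalities, we obtain
$$\begin{cases}\dfrac{\omega}{1-\xi}-o(1)\le\alpha_k\le\dfrac1{1-\xi}+o(1)&\text{if }\xi<1,\\[2mm] \omega k-O(1)\le\alpha_k\le k+O(1)&\text{if }\xi=1.\end{cases} \tag{3.1}$$

Put $u_k=\gamma_k/\alpha_k\ge0$. Then $1-u_k=(\alpha_{k+1}-1)/(\xi\alpha_k)$, so (3.1) gives $\limsup u_k\le1/(K'\xi)<1$. By (2.4) and (2.5),
$$\gamma_k\ge(1-o(1))\|s^k\|_H\|D^k\|_H,\qquad \alpha_k\le(1+o(1))\|e^k\|_H\|D^k\|_H.$$
Thus $\|s^k\|_H\le(1+o(1))u_k\|e^k\|_H$.

Fix $\nu>1$. On any interval $[0,\bar u]$ with $0<\bar u<1$, concavity gives $1-(1-u)^\nu\ge cu$ for some $c>1$. Therefore $\|e^{k+1}\|_H\ge(1-u_k)^\nu\|e^k\|_H$ for all $k\ge k_0$, say. Multiplying these inequalities yields
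$$\frac{\|e^k\|_H}{\|e^{k_0}\|_H}\ge\left(\frac{\alpha_k}{\alpha_{k_0}}\prod_{j=k_0+1}^k\frac{1-1/\alpha_j}{\xi}\right)^{\nu}.$$

If $\xi<1$, then by (3.1) the factors of the product have lower limit at least $1-\frac{1-\xi}{\xi(K'-1)}$. If $\xi=1$, the expression in parentheses is at least a positive constant times $k^{1-1/\omega}=k^{-1/(K'-1)}$. Since $F(\bar x)\preceq F(x^k)$, we have $\|v(x^k)\|\ge\frac\mu2\|e^k\|$. Letting $\nu\downarrow1$ and $K'\uparrow K$ completes the proof. ∎

## 4. Negative parameters and their properties

A *cycle of length $N$* is a list of stepsizes $t_0,\dots,t_{N-1}>0$ and real parameters $\beta_1,\dots,\beta_{N-1}$.

**Definition 4.1.** Let $0<q<1$. A cycle is *$q$-contractive at $\bar x$* if, for every noncritical $x^0$ near $\bar x$, each of its $N$ steps (1.2) strictly decreases every objective and $\|v(x^N)\|\le q\|v(x^0)\|$.

We first reduce this property to matrix inequalities. Associate with a cycle the polynomials
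$$P_0=Q_0=1,\qquad P_{k+1}(z)=P_k(z)-t_kzQ_k(z),\qquad Q_k=P_k+\beta_kQ_{k-1}, \tag{4.1}$$
and
$$W_k(y,z)=\frac{Q_k(y)P_k(z)-Q_k(z)P_k(y)}{y-z}.$$
Substituting (4.1) gives an identity of Christoffel–Darboux type (cf. [15]):
$$W_0=0,\qquad W_k(y,z)=\beta_k\big(W_{k-1}(y,z)+t_{k-1}Q_{k-1}(y)Q_{k-1}(z)\big). \tag{4.2}$$
For a polynomial $Z(y,z)=\sum c_{jl}y^jz^l$ and an operator $E$ on $T$, write $Z[E]=\sum c_{jl}A^jEA^l$. Define the symmetric operators
$$M_{k,i}=-P_k(A)Q_k(A)+W_k[A_i-A]+\frac{t_k}2Q_k(A)A_iQ_k(A). \tag{4.3}$$

**Lemma 4.1.** *Fix a cycle and a regular Pareto point $\bar x$, and put $w=\Pi v(x^0)$. As $x^0\to\bar x$ through noncritical points,*
$$v(x^k)=P_k(A)w+o(\|w\|)\qquad(0\le k\le N), \tag{4.4}$$
$$f_i(x^{k+1})-f_i(x^k)=t_k\langle w,M_{k,i}w\rangle+o(\|w\|^2)\qquad(0\le k<N). \tag{4.5}$$
*In particular, the cycle is $q$-contractive at $\bar x$ if $\|P_N(A)\|<q<1$ and all $M_{k,i}$ are negative definite.*

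**Proof.** Lemma 2.1(ii) gives $v(x^0)=w+o(\|w\|)$. It also gives
$$v(x^{k+1})=v(x^k)-t_k\Pi Hd^k+o(\|d^k\|)$$
whenever $x^k,x^{k+1}\to\bar x$. By induction, all iterates of the cycle tend to $\bar x$, (4.4) holds, and $d^k=Q_k(A)w+o(\|w\|)$.

Put $g_{k,i}=\langle\nabla f_i(x^k),d^k\rangle$. By (2.3) and Taylor's formula, $g_{0,i}=-\|v(x^0)\|^2$ and
$$g_{k,i}=-\|v(x^k)\|^2+\beta_k\big(g_{k-1,i}+t_{k-1}\|Q_{k-1}(A)w\|_{A_i}^2\big)+o(\|w\|^2).$$
In particular, $g_{k,i}=O(\|w\|^2)$. Let $\bar g_k=\sum_i\bar\lambda_ig_{k,i}$. Subtracting the averaged recursion and using (4.2), we obtain
$$g_{k,i}-\bar g_k=\langle w,W_k[A_i-A]w\rangle+o(\|w\|^2).$$
On the other hand, $\sum_i\lambda_i(x^k)g_{k,i}=-\langle v(x^k),d^k\rangle$ and $\lambda(x^k)\to\bar\lambda$. Hence
$$\bar g_k=-\langle w,P_k(A)Q_k(A)w\rangle+o(\|w\|^2).$$
Inserting the last two relations into
$$f_i(x^{k+1})-f_i(x^k)=t_kg_{k,i}+\frac{t_k^2}2\|Q_k(A)w\|_{A_i}^2+o(\|w\|^2)$$
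proves (4.5). ∎

The last term of (4.3) is what forbids long steps. With negative parameters, the middle term can compensate for it. We shall use $p$ short steps to prepare one long step with a prescribed polynomial.

The next proof runs (4.1) backwards by Euclidean division, as in Wendroff's theorem [16]. Its reference polynomials are rescaled Laguerre polynomials with negative integer parameter [15].

**Lemma 4.2.** *Let $r$ be a real polynomial of degree $p\ge1$ whose leading coefficient $r_p$ has sign $(-1)^p$. For every small $\varepsilon>0$ there is a cycle of length $p+1$, with all $\beta_k<0$, such that $t_pQ_p=r$. As $\varepsilon\to0$, these cycles satisfy*
$$\frac{t_k}\varepsilon\to\frac1{p-k}\quad(0\le k<p),\qquad \beta_k\to-\frac k{p+1-k}\quad(1\le k\le p). \tag{4.6}$$

**Proof.** *Step 1: reference parameters.* Take $\hat t_k=1/(p-k)$ and $\hat\beta_k=-k/(p+1-k)$. We claim that (4.1) produces
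$$\hat P_k(z)=\sum_{j=0}^k\binom kj\frac{(p-j)!}{p!}(-z)^j\qquad(k\le p),$$
$$\hat Q_k(z)=(p-k)\sum_{j=0}^k\binom kj\frac{(p-j-1)!}{p!}(-z)^j\quad(k<p),\qquad \hat Q_p(z)=\frac{(-z)^p}{p!}.$$
The recursion for $\hat P_{k+1}$ is Pascal's rule. Since $k\binom{k-1}j=(k-j)\binom kj$, the coefficient of $(-z)^j$ in $\hat P_k+\hat\beta_k\hat Q_{k-1}$, for $j<p$, is
$$\binom kj\frac{(p-j-1)!}{p!}\big((p-j)-(k-j)\big).$$
This gives the formula for $\hat Q_k$ when $k<p$. When $k=p$, only the term of degree $p$ remains.

*Step 2: inverting the recursion.* Let $P_k$ and $Q_k$ have degree $k\ge1$ and the same leading coefficient $\ell_k$, with $P_k(0)=1$. Put $Y=Q_k-P_k$, and suppose that its coefficient $\eta$ of $z^{k-1}$ is nonzero. Then
$$P_{k-1}=P_k-(\ell_k/\eta)\,zY$$
has degree at most $k-1$. Suppose that its coefficient $\ell_{k-1}$ of $z^{k-1}$ is nonzero too, and set
$$\beta_k=\eta/\ell_{k-1},\qquad t_{k-1}=-\ell_k/\ell_{k-1},\qquad Q_{k-1}=Y/\beta_k.$$
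Then (4.1) holds at this level, and $(P_{k-1},Q_{k-1})$ is a pair of the same kind. After $k$ such operations we reach $(1,1)$.

Applied to $(\hat P_p,\hat Q_p)$, this procedure meets no zero denominator and returns the reference parameters. It is therefore defined and continuous for all nearby pairs of the same kind.

*Step 3: perturbation and scaling.* Put $t_p=p!\,|r_p|\,\varepsilon^{-p}$. The polynomial $r(z/\varepsilon)/t_p$ has the same leading coefficient as $\hat Q_p$, and it tends to $\hat Q_p$ as $\varepsilon\to0$. Apply Step 2 to the pair $(\hat P_p(z),\,r(z/\varepsilon)/t_p)$. The resulting parameters tend to the reference ones, so they have the required signs for small $\varepsilon$.

Now multiply $t_0,\dots,t_{p-1}$ by $\varepsilon$. This replaces $z$ by $\varepsilon z$ in $P_k$ and $Q_k$ for all $k\le p$. Hence $t_pQ_p=r$, and (4.6) holds. ∎

For a polynomial $R$, write $R^{[1]}(y,z)=(R(y)-R(z))/(y-z)$.

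**Lemma 4.3.** *Let $R$ have degree $N\ge2$, only positive real roots, and $R(0)=1$. Apply Lemma 4.2 with $p=N-1$ and $r(z)=(1-R(z))/z$. As $\varepsilon\to0$, we have $P_N\to R$ and*
$$M_{k,i}\to-(1-k/p)I\qquad(k<p).$$
*Moreover, for unit vectors $e\in T$,*
$$t_p\langle Ae,M_{p,i}Ae\rangle\to-\tfrac12\|e\|_{A_i}^2+\tfrac12\|R(A)e\|_{A_i}^2-\langle e,R^{[1]}[A_i-A]Ae\rangle. \tag{4.7}$$
*The limits are uniform in $e$, in the dimension, and in $A,A_i$ with spectra in $[\mu,L]$.*

**Proof.** The leading coefficient of $R$ has sign $(-1)^N$, so Lemma 4.2 applies. By (4.1) and (4.6), $P_k\to1$ and $Q_k\to1-k/p$ for $k\le p$. Thus $W_k\to0$, which settles the case $k<p$.

Since $t_pQ_p=r$ and $P_p\to1$, we also have $P_N=P_p-zr\to R$ and $t_pW_p\to r^{[1]}$. With $E=A_i-A$, it follows that
$$t_pM_{p,i}\to-r(A)+r^{[1]}[E]+\tfrac12r(A)A_ir(A).$$
Taking divided differences in $zr(z)=1-R(z)$ gives
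$$yz\,r^{[1]}(y,z)=-zr(z)-zR^{[1]}(y,z).$$
Put $s=Ar(A)e=e-R(A)e$. The limit of the left side of (4.7) is then
$$-\langle e,As\rangle-\langle e,Es\rangle-\langle e,R^{[1]}[E]Ae\rangle+\tfrac12\|s\|_{A_i}^2.$$
Since $A+E=A_i$, completing the square gives (4.7).

Uniformity holds because the polynomials have bounded degree, their coefficients converge, and $\|A\|,\|A_i\|\le L$. ∎

## 5. Convergence analysis

The following algorithm repeats a fixed cycle. It performs no line search: an unsuccessful trial point only causes a restart.

**Algorithm 1.** Cyclic CG method for (1.1).

1. Take $x\in\mathbb R^n$ and a cycle of length $N$ with $t_0\le1/L$. Set $j=0$.
2. If $v(x)=0$, return $x$.
3. Set $d\leftarrow v(x)$ if $j=0$, and $d\leftarrow v(x)+\beta_jd$ otherwise.
4. If $F(x+t_jd)\preceq F(x)$, set $x\leftarrow x+t_jd$ and $j\leftarrow(j+1)\bmod N$. Otherwise set $j\leftarrow0$.
5. Go to Step 2.

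The accepted points $x^k$ form a monotone sequence (1.2), with parameter zero at each restart.

**Lemma 5.1.** *Algorithm 1 either stops at a Pareto optimal point or converges to one. Suppose that it converges to a regular point $\bar x$ at which the cycle is $q$-contractive. Then only finitely many trial points are rejected, and*
$$\limsup_{k\to\infty}\|x^k-\bar x\|^{1/k}\le\limsup_{k\to\infty}\|v(x^k)\|^{1/k}\le q^{1/N}.$$

**Proof.** By (2.1) and $t_0\le1/L$, a step with $j=0$ decreases every objective by at least $t_0\|v(x)\|^2/2$. It is therefore accepted. The objectives are bounded below, so in an infinite run $v\to0$ along the restart points. By Lemma 2.1(i), the whole sequence is Cauchy. Its limit $\bar x$ satisfies $v(\bar x)=0$ and $\|x^k-\bar x\|\le2\|v(x^k)\|/\mu$.

Under the additional hypothesis, all late cycles are completed and multiply $\|v\|$ by at most $q$. Within a cycle, $\|v\|$ grows by at most a constant factor, by (4.4). ∎

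We now choose $R$ to be the residual polynomial of the Chebyshev iteration [8].

**Theorem 5.1.** *Let $\mu\le a<b\le L$ and $\sigma=(\sqrt b-\sqrt a)/(\sqrt b+\sqrt a)$. Let $N\ge2$ satisfy*
$$9N^2\sigma^N\le\frac{\mu(b-a)}{b(L-\mu)}. \tag{5.1}$$
*There is a cycle of length $N$, with $t_0\le1/L$ and all $\beta_k<0$, that depends only on $(\mu,L,a,b,N)$ and has the following property. For every problem satisfying Assumption 2.1, it is $2\sigma^N$-contractive at every regular Pareto point where the spectrum of $A$ lies in $[a,b]$.*

*In particular, take $[a,b]=[\mu,L]$. Then Algorithm 1 stops at or converges to a Pareto optimal point from every starting point, and every infinite run with a regular limit satisfies*
$$\limsup_{k\to\infty}\|v(x^k)\|^{1/k}\le2^{1/N}\,\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.$$

**Proof.** Let $C_j$ and $U_j$ be the Chebyshev polynomials of the first and second kind. Put
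$$R(z)=\rho\,C_N\!\left(\frac{b+a-2z}{b-a}\right),\qquad \rho=\frac{2\sigma^N}{1+\sigma^{2N}}<2\sigma^N.$$
Then $R(0)=1$, all roots of $R$ lie in $(a,b)$, and $|R|\le\rho$ on $[a,b]$.

We use the identity
$$C_N^{[1]}(y,z)=U_{N-1}(z)+2\sum_{j=1}^{N-1}C_j(y)U_{N-1-j}(z).$$
It holds because both sides satisfy $X_{N+1}=2zX_N-X_{N-1}+2C_N(y)$ with $X_0=0$ and $X_1=1$. On $[-1,1]$ we have $|C_j|\le1$ and $|U_j|\le j+1$. Since $N+2\sum_{j=1}^{N-1}(N-j)=N^2$, it follows that
$$\|R^{[1]}[E]\|\le\frac{2\rho N^2}{b-a}\|E\|$$
for every operator $E$ on $T$.

Let $\Gamma=b(L-\mu)/(b-a)$. Then $\Gamma\ge L$, because $a/b\ge\mu/L$. As $\|A_i-A\|\le L-\mu$ and $\|A\|\le b$, the right side of (4.7) is at most
$$-\tfrac12\big(\mu-L\rho^2-4\rho N^2\Gamma\big).$$
This constant is negative, since $N\ge2$ and (5.1) give
$$L\rho^2+4\rho N^2\Gamma<4\sigma^{2N}\Gamma+8N^2\sigma^N\Gamma\le9N^2\sigma^N\Gamma\le\mu.$$

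By the uniformity in Lemma 4.3, we can fix $\varepsilon$ in terms of $(\mu,L,a,b,N)$ so that all $M_{k,i}$ are negative definite, $t_0\le1/L$, and $|P_N|<2\sigma^N$ on $[a,b]$. Lemmas 4.1 and 5.1 complete the proof. ∎

**Remark 5.1.** For $[a,b]=[\mu,L]$, condition (5.1) reads $9\kappa N^2\sigma^N\le1$. For large $\kappa$, it holds once $N$ exceeds a constant multiple of $\sqrt\kappa\log\kappa$. In general, $\sigma$ depends only on the spectral bounds for the averaged operator $A$. Differences of curvature between the objectives affect the required cycle length only logarithmically.

**Remark 5.2.** Every polynomial of degree $N$ with $P_N(0)=1$ satisfies $\max_{[a,b]}|P_N|\ge\rho\ge\sigma^N$ [8]. By (4.4), no cycle fixed in advance can guarantee a factor below $\sigma^N$, whatever its signs and even without monotonicity. The classical Chebyshev iteration also attains $2\sigma^N$, using positive parameters. By Theorem 3.1, when $2^{1/N}\sigma<1-2/K$, repeating that cycle near $\bar x$ must increase some objective.

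Theorem 3.1 holds even for parameters tuned to the problem. Negative parameters tuned to the problem face no such bound.

**Theorem 5.2.** *Let $\bar x$ be regular, and let $A$ have $l$ distinct eigenvalues. For every $q\in(0,1)$ there is a cycle of length $2l$, with all $\beta_k<0$, that is $q$-contractive at $\bar x$.*

**Proof.** Let $\chi$ be the minimal polynomial of $A$, normalized by $\chi(0)=1$, and take $R=\chi^2$. Then $R(A)=0$. Since $R^{[1]}(y,z)=(\chi(y)+\chi(z))\chi^{[1]}(y,z)$, we also have $R^{[1]}[E]=0$ for every $E$. The right side of (4.7) is therefore $-\frac12\|e\|_{A_i}^2\le-\mu/2$. Lemmas 4.3 and 4.1 give the claim for small $\varepsilon$. ∎

The parameters above come from a perturbation argument. A cycle of length two in closed form already breaks the bound of Theorem 3.1 when $K$ is large and $A$ is well conditioned. It can be read as a two-stage Runge–Kutta step for $\dot x=v(x)$.

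**Theorem 5.3.** *Let $0<a\le b\le L/8$ and $\tau=\frac13(Lb^2)^{-1/3}$. The cycle*
$$t_0=\frac1L,\qquad \beta_1=-\frac{\tau L}{1+\tau L},\qquad t_1=\tau(1+\tau L)$$
*is $\big(1-\frac a4(Lb^2)^{-1/3}\big)$-contractive at every regular Pareto point where the spectrum of $A$ lies in $[a,b]$.*

**Proof.** First, $M_{0,i}=-I+A_i/(2L)\le-I/2$. Next, $P_1=1-z/L$, $t_1W_1=-\tau^2$, and
$$t_1Q_1=\tau P_1-\tau^2z=\tau-\tau(\tau+1/L)z.$$
For a unit vector $w\in T$, this gives
$$\tfrac12\|t_1Q_1(A)w\|_{A_i}^2\le\tau^2\|w\|_{A_i}^2+\tau^2(\tau+1/L)^2Lb^2.$$
In $t_1\langle w,M_{1,i}w\rangle$, the term $\tau^2\|w\|_{A_i}^2$ is cancelled by the contribution of $t_1W_1$. Put $\vartheta=(b/L)^{1/3}\le1/2$, so that $\tau b=\vartheta/3$. Then
$$\begin{aligned}\frac{t_1}\tau\langle w,M_{1,i}w\rangle&\le-(1-b/L)^2+2\tau b+\tau(\tau+1/L)^2Lb^2\\&=-(1-\vartheta^3)^2+\frac{2\vartheta}3+\frac13\Big(\frac13+\vartheta^2\Big)^2\\&\le-\frac{49}{64}+\frac13+\frac{49}{432}<0.\end{aligned}$$
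Finally, $P_2=(1-\tau z)P_1+\tau^2z^2$ and $\tau b\le1/6$. On $[a,b]$ we thus have
$$0<P_2\le1-\tfrac56\tau a<1-\tfrac34\tau a=1-\tfrac a4(Lb^2)^{-1/3}.$$
Lemma 4.1 applies. ∎

## 6. Examples

### 6.1. Two isotropic quadratics

Let $n\ge2$, $\|c\|=1$, and
$$f_1(x)=\frac L2\|x\|^2,\qquad f_2(x)=\frac\mu2\|x-c\|^2. \tag{6.1}$$
The Pareto set is the segment $S=[0,c]$. For $0<\theta<1$, the point $\theta c$ is regular, with $\bar\lambda_1L\theta=\bar\lambda_2\mu(1-\theta)$. Hence
$$K=1+(\kappa-1)\theta,\qquad A=(L/K)I.$$
For this problem the lower bound holds on a large explicit set.

**Proposition 6.1.** *Let $x^0$ lie in the ball $\mathcal B$ with diameter $S$, and put $\theta=1-\|x^0-c\|$. Every monotone sequence (1.2) for (6.1) with $\beta_k\ge0$ satisfies*
$$\operatorname{dist}(x^{k+1},S)\ge\Big(1-\frac2{1+(\kappa-1)\theta}\Big)\operatorname{dist}(x^k,S)\qquad\text{for all }k.$$

**Proof.** Since $\mathcal B=\{x:\|x\|^2+\|x-c\|^2\le1\}$, monotonicity keeps the iterates in $\mathcal B$. It also gives $\langle x^k,c\rangle\ge1-\|x^k-c\|\ge\theta$.

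On $\mathcal B$ the two gradients are distinct and have a nonpositive inner product. The projection of the origin onto the line through them therefore lies between them. Hence (2.3) holds, and $\|v\|$ is the corresponding height of the triangle with vertices $0,\nabla f_1,\nabla f_2$:
$$\|v(x^k)\|=\frac{L\mu\operatorname{dist}(x^k,S)}{\|(L-\mu)x^k+\mu c\|}\le\frac{L\operatorname{dist}(x^k,S)}{1+(\kappa-1)\theta}.$$

Lemma 3.1 with $h=f_1-f_2$ shows that $\langle\nabla f_1(x^k),s^k\rangle=\psi(x^k,s^k)$. By (2.1),
$$0\ge f_1(x^{k+1})-f_1(x^k)\ge-\|v(x^k)\|\|s^k\|+\frac L2\|s^k\|^2.$$
Thus $\|s^k\|\le2\|v(x^k)\|/L$, and the triangle inequality gives the claim. ∎

As $x^0\to c$, the factor tends to $1-2/\kappa$. By contrast, at the points $\theta c$ with $1/2\le\theta<1$, Theorem 5.3 applies with $[a,b]=[\mu,2\mu]$ whenever $\kappa\ge16$. It gives a factor below $1-\frac17\kappa^{-1/3}$ every two steps.

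**Remark 6.1.** The lower bounds are sharp. Steepest descent with $t=2/(L+\mu)$ is monotone, and by (4.4) its local factor is at most $1-2/(\kappa+1)$ at every regular point. If $n=m$ and $K>2$, Lemma 4.1 with $N=1$ and $t_0\uparrow2/A_1$ shows that steepest descent approaches the factor $1-2/K$ of Theorem 3.1 itself.

**Remark 6.2.** By (2.1), the stepsize (1.3) gives $\|s^k\|\le\|v(x^k)\|/L$ for every descent direction. With that stepsize, Proposition 6.1 therefore holds for parameters of either sign. Acceleration on (6.1) needs both negative parameters and steps longer than (1.3) permits.

### 6.2. Scaled objectives

The obstruction in (6.1) disappears if $f_1$ is divided by $\kappa$. In general, however, no scaling chosen independently of the starting point removes it. Consider
$$f_1(x)=\tfrac12\big(Lx_1^2+\mu x_2^2+\mu(x_3-1)^2\big),\qquad f_2(x)=\tfrac12\big(\mu x_1^2+Lx_2^2+\mu(x_3+1)^2\big).$$
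A common factor is absorbed by the stepsizes, so by symmetry it suffices to treat $(\varrho f_1,f_2)$ with $\varrho\ge1$.

The plane $x_2=0$ is invariant under (1.2). For the restricted problem, the points with $x_1=0$ and $|x_3|<1$ are regular, and $T$ is the $x_1$-axis. As $x_3\downarrow-1$, we have $\bar\lambda_1\to0$ and $K\to\varrho\kappa\ge\kappa$. Theorem 3.1 therefore applies to starting points in this plane, for every scaling. Theorem 5.1 gives the accelerated rate without any scaling.

## 7. Conclusion and remarks

For monotone multiobjective CG methods, the sign of the conjugate parameter determines the attainable worst-case local rate. To leading order for large $\kappa$, reducing $\|v\|$ by a small factor $\epsilon$ takes $\frac12\kappa\log(1/\epsilon)$ iterations with the best nonnegative parameters, the same as with steepest descent. With nonpositive parameters, $\frac12\sqrt\kappa\log(1/\epsilon)$ iterations suffice. The customary truncation $\max\{\beta_k,0\}$ thus excludes values without which worst-case acceleration is impossible.

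The accelerated rates are local, they concern regular Pareto points, and they require spectral bounds. We have not estimated the size of the neighborhoods involved, and we report no numerical experiments. Theorems 5.1 and 5.2 are statements in exact arithmetic: the last stepsize in Lemma 4.2 has order $\varepsilon^{-p}$, so long cycles will be sensitive to rounding errors. It remains open whether a numerically stable, adaptive rule for $\beta_k$ attains the same rate.
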